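\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of theorem #1.}\par\nopagebreak}{\hfill$\square$\par\medskip}

\title{Free-mobility equilibrium with non-empty communities: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the existence theorem of Savvateev, Sorokin and Weber (2018). In a Tiebout economy with continuous payoffs, where almost no agent is indifferent, small communities are uniformly expensive and large ones have uniformly bounded costs, some equilibrium leaves no community empty. We adjust conjectured community sizes \emph{against} the direction of migration and apply Kakutani's theorem once, with no covering lemma. The argument includes the extended model, with community characteristics in a cube and quasi-concave providers whose compact convex feasible sets vary continuously. The uniformity of the cost conditions and the lower hemicontinuity of the feasible sets are needed in the original proof but are not fully stated there. Examples show that the theorem is false without them.
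\end{abstract}

\section{Introduction}

In the local public good economy of Tiebout (1956) people choose where to live, and the appeal of each place depends on who else chooses it. If running a community involves a fixed cost, nobody wants to be the first to enter an empty one. Equilibria with deserted communities are then easy to find. The substantial question is whether any given number of communities can all be inhabited at once. Savvateev, Sorokin and Weber (2018), henceforth SSW, give a positive answer for a continuum of agents with multidimensional types.

The natural approach is to conjecture the community sizes $m$, let the agents choose, and look for a fixed point of the resulting demand $d(m)$. It fails at the boundary. If zero sizes are allowed, the fixed point may have empty communities. If every size is required to be at least $\epsilon$, demand leaves the domain, because a tiny community attracts nobody. SSW therefore turn to set-intersection lemmas.

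We observe that the difficulty goes away if $d(m)$ is replaced by
\begin{equation}\label{map}
g(m)=m+\epsilon\,\bigl(m-d(m)\bigr).
\end{equation}
This map has the same fixed points as $d$. For small $\epsilon$ it also keeps every size at or above $\epsilon$: a community smaller than $2\epsilon$ has no demand, so $g$ enlarges it, and any other community loses at most $\epsilon$. Brouwer's theorem now applies directly. Community characteristics and providers' decisions only add coordinates to the map.

\subsection*{Literature Review}

Westhoff (1977) proved an early existence theorem for free mobility with one-dimensional types, and Musatov et al.\ (2016) treat a broad one-dimensional class through the Gale--Nikaido--Debreu lemma. Pure equilibria of games with a continuum of players go back to Schmeidler (1973), and Rath (1992) obtained them as fixed points in the space of population shares. These last two results do not guarantee that every action is used.

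The closest work is SSW. They handle their basic model with the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma and their extended model with a covering lemma of Freund (1986) for products of simplices. We take from them the model, the truncated simplex and two observations, both proved again below: demand is continuous, and it vanishes for tiny communities. Marakulin (2017, 2019a, 2019b) studies related problems of migration-proof partition in several dimensions, and develops for them generalized fixed-point theorems with compression and expansion conditions.\footnote{Our description of Marakulin's papers rests on their abstracts and keywords.}

Reversing the displacement of a map that points out of its domain is a classical idea; see Halpern and Bergman (1968) on inward and outward maps. What we add is the remark that, in this economy, reversing only the sizes, with the fixed step in (\ref{map}), gives an ordinary self-map. No theorem on outward or expanding maps is then required. Our treatment of providers is the usual best-reply argument of Debreu (1952) and Berge (1963).

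\subsection*{Model Description and Results Preview}

Each agent joins one of finitely many communities so as to minimize her cost. In the basic model this cost depends on her type and on the sizes of all communities. In the extended model it also depends on characteristics generated by the partition and on parameters set by public good providers. Theorems \ref{basic} and \ref{extended} below are SSW's theorems 1 and 2 for these two models. No convexity or monotonicity of agents' costs is assumed.

We state three hypotheses more exactly than SSW do. The upper bound on costs is uniform over communities of size at least $1/n$, where $n$ is the number of communities. The costs of vanishing communities diverge uniformly in the extended model, as they do in the basic one. Providers' feasible sets are lower hemicontinuous, in addition to having a closed graph. The original proof relies on all three, and omitting any one of them makes the statement false.

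Section 2 presents the basic model and Section 3 the extended one. Section 4 gives the three counterexamples, and Section 5 compares the two proofs. The proof itself is in the Appendix.

\section{Basic model}

The agents form a probability space $(X,F)$.\footnote{SSW take a compact subset of $\mathbb{R}^k$ with a density. We will not need this structure.} The set of communities is $N=\{1,\dots,n\}$, and the vectors of positive sizes form the open simplex
$$
M=\Bigl\{m\in\mathbb{R}^n \;\Big|\; m_i>0 \text{ for all } i,\ \sum_i m_i=1\Bigr\}.
$$
A \emph{state} $s$ lists the aggregate variables that agents take as given. In this section it is just the vector of sizes, $s=m\in M$. Agent $x$ pays $c_i(x,s)\in\mathbb{R}$ in community $i$. Each $c_i$ is measurable in $x$ and continuous in $s$.

A \emph{partition} is a measurable map $I:X\to N$, and its sizes are $m_i=F(I^{-1}(i))$. It is an \emph{equilibrium with non-empty communities} if $m\in M$ and
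$$
c_{I(x)}(x,m)\le c_j(x,m)\qquad\text{for all } x\in X,\ j\in N.
$$

The first assumption is what SSW call the \emph{hyperbola property}.

\begin{assumption}\label{ties}
For every state $s$ and all $i\ne j$,
$$
F(\{x\mid c_i(x,s)=c_j(x,s)\})=0.
$$
\end{assumption}

The second is their \emph{small-group ineffectiveness}.

\begin{assumption}\label{small}
For every $A\in\mathbb{R}$ there is $\delta>0$ such that, for every community $i$ and state $s$ with $m_i<\delta$, we have $c_i(x,s)>A$ for all $x$.
\end{assumption}

The third is their upper bound on costs, in the form their proof uses.

\begin{assumption}\label{large}
There is $A\in\mathbb{R}$ such that, for every community $i$ and state $s$ with $m_i\ge 1/n$, we have $c_i(x,s)\le A$ for almost all $x$.
\end{assumption}

\begin{theorem}\label{basic}
If assumptions \ref{ties}--\ref{large} hold, the basic model has an equilibrium with non-empty communities.
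\end{theorem}

Assumption \ref{ties} makes the map (\ref{map}) continuous, and the other two keep it away from the boundary of the simplex. The map is not meant to describe how people move. Migration would empty a tiny community, so the reversed process replenishes it, and the two processes have the same rest points.

\section{Extended model}

SSW next allow finitely many discrete classes of agents, each with its own type space and costs. This is already covered: let $X$ be the disjoint union of those spaces, with total mass normalized to one.

A state is now a triple $s=(m,v,z)\in M\times V\times Z$, where $Z=Z_1\times\dots\times Z_n$. The vector $v$ collects the characteristics of all communities, such as the mass of each class in each of them. The parameter $z_i\in Z_i$ is chosen by provider $i$, who has utility $u_i(m,v,z)$ and feasible set $\bar Z_i(m,v)\subset Z_i$. Costs $c_i(x,s)$ remain measurable in $x$ and continuous in $s$, and assumptions \ref{ties}--\ref{large} now refer to these states. Continuity always means joint continuity.

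A partition $I$ and parameters $z$ generate characteristics $\nu(I,z)\in V$. The distance between partitions $I$ and $J$ is $F(\{x\mid I(x)\ne J(x)\})$. It equals half the total measure of the symmetric differences of their communities.

\begin{assumption}\label{char}
The map $\nu$ is continuous, and $V$ is homeomorphic to a closed finite-dimensional cube.
\end{assumption}

No hypothesis involves the linear structure of $V$, so we identify $V$ with that cube.

\begin{assumption}\label{prov}
Each $Z_i$ is a non-empty compact convex subset of a Euclidean space. Each $u_i$ is continuous, and quasi-concave in $z_i$. Each $\bar Z_i$ has non-empty compact convex values and a closed graph, and is lower hemicontinuous: if $(m^t,v^t)\to(m,v)$, then every point of $\bar Z_i(m,v)$ is the limit of some sequence $y^t\in\bar Z_i(m^t,v^t)$.
\end{assumption}

As in SSW, a provider treats sizes, characteristics and the other providers' parameters as given. His best replies at $s$ form the set
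$$
B_i(s)=\operatorname*{Arg\,max}_{y\in\bar Z_i(m,v)}u_i(m,v,y,z_{-i}).
$$
A pair $(I,z)$ is an \emph{equilibrium with non-empty communities} if the size vector $m$ of $I$ lies in $M$ and, at the state $s=(m,\nu(I,z),z)$,
$$
c_{I(x)}(x,s)\le c_j(x,s)\quad\text{and}\quad z_j\in B_j(s)\qquad\text{for all } x\in X,\ j\in N.
$$

\begin{theorem}\label{extended}
If assumptions \ref{ties}--\ref{prov} hold, the extended model has an equilibrium with non-empty communities.
\end{theorem}

\section{Role of the assumptions}

We now go through the three places where our wording differs from that of SSW. In each example $n=2$, agents are uniformly distributed on $[0,1]$, and every hypothesis holds except the one under discussion.

First, SSW bound $c_i$ for each given $m_i$, while the proof of their claim 2 needs a single bound for all sizes from $1/n$ up. The weaker condition is not enough. Take
$$
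c_1=\frac{1}{m_1m_2},\qquad c_2=c_1+1.
$$
Either size determines the other, so both costs are bounded for each given $m_i$. Yet nobody ever chooses community 2.

Second, SSW state assumption \ref{small} with full uniformity in the basic model and abbreviate it to a limit in the extended one, where they reuse the same argument. The limit cannot be read as pointwise in $x$. Take
$$
c_1=\frac{x}{m_1},\qquad c_2=\frac{2(1-x)}{m_2}\qquad(0<x<1),
$$
and give agents $0$ and $1$ the costs of agent $1/2$. Every agent's cost in community $i$ diverges as $m_i\to0$. But the demand for community 1 is $2m_1/(1+m_1)$, which exceeds $m_1$ throughout $M$.

Third, the only continuity that SSW require of $\bar Z_i$ is a closed graph. Their claim 3 then asserts that best replies have a closed graph, which does not follow without lower hemicontinuity. In fact existence can fail. Let $V$ and $Z_2$ be single points, let $Z_1=[0,1]$ and $u_1=z_1$, and take
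$$
c_1=x-z_1+\frac{1}{m_1},\qquad c_2=\frac{1}{m_2},\qquad
\bar Z_1=\begin{cases}\{0\}, & m_1<1/2,\\ [0,1], & m_1\ge1/2.\end{cases}
$$
The graph of $\bar Z_1$ is closed. Community 1 attracts the agents below a threshold, so an equilibrium with non-empty communities must satisfy
$$
m_1=z_1+\frac{1}{m_2}-\frac{1}{m_1}.
$$
If $m_1<1/2$, then $z_1=0$ and the right side is negative. If $m_1\ge1/2$, then $z_1=1$ and the right side is at least one. Both cases contradict $0<m_1<1$.

\section{Discussion}

For the basic model, SSW build a closed cover of the truncated simplex and verify the KKM condition on every face. For the extended model they recode the states as a product of simplices, build a second cover indexed by the coordinate of largest displacement, and apply Freund's lemma. It then remains to turn an intersection point for one factor into a fixed point in all factors, and to exclude the boundary.\footnote{This step is only sketched in SSW, and it needs further argument. When $V$ and $Z$ are single points and $n\ge2$, every vertex of the truncated simplex lies in all the sets of their second cover. Such a vertex is not an equilibrium, since almost everybody chooses its one large community.} In the proof below, formula (\ref{map}) and a two-case inequality replace all of these steps, and one argument serves both models.

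The only topological tool left is Kakutani's theorem, which by itself says nothing about communities being inhabited. Some tool of this kind is unavoidable, because theorem \ref{extended} contains Brouwer's theorem. Given a continuous self-map $h$ of a cube, take $n=1$ and $c_1=0$, let $V=Z_1=\bar Z_1$ be the cube, and put $\nu(I,z)=h(z)$ and $u_1=-\|z-v\|$. In equilibrium $z=v=h(z)$.

We have dealt only with existence. The results of SSW on efficiency and stability are separate from it and are not revisited here.

\section*{Appendix}

We use the theorem of Kakutani (1941): \emph{if $T$ is a non-empty compact convex subset of a Euclidean space, and a correspondence $\Phi$ from $T$ to $T$ has non-empty convex values and a closed graph, then $s\in\Phi(s)$ for some $s\in T$.}

\begin{proofof}{\ref{basic}}
This is theorem \ref{extended} with $V$ and $Z$ reduced to single points. In that case the correspondence below is just the continuous map (\ref{map}), so Brouwer's theorem suffices.
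\end{proofof}

\begin{proofof}{\ref{extended}}
Take $A$ from assumption \ref{large}. By assumption \ref{small}, choose $\epsilon\in(0,1/n)$ such that $c_i(x,s)>A$ whenever $m_i<2\epsilon$. Put
$$
M_\epsilon=\{m\in M\mid m_i\ge\epsilon\text{ for all } i\},\qquad T=M_\epsilon\times V\times Z.
$$
The set $T$ is non-empty, compact and convex. For $s=(m,v,z)\in T$, let $I_s$ be the partition that sends every agent to her cheapest community at $s$, with ties going to the lowest index. Let $d(s)$ be its size vector. Define
$$
g(s)=m+\epsilon\,\bigl(m-d(s)\bigr),\qquad
\Phi(s)=\{g(s)\}\times\{\nu(I_s,z)\}\times\prod_{i\in N}B_i(s).
$$
Each $B_i(s)$ is the set of maximizers of a continuous quasi-concave function on a non-empty compact convex set. Hence $\Phi(s)$ is non-empty and convex.

\emph{$\Phi$ maps $T$ into $T$.} The coordinates of $g(s)$ sum to one, so we only need $g_i(s)\ge\epsilon$. If $m_i\ge2\epsilon$, then $g_i(s)\ge m_i-\epsilon\ge\epsilon$. If $m_i<2\epsilon$, then community $i$ costs every agent more than $A$, while a community $j$ with $m_j\ge1/n$ costs almost every agent at most $A$. Thus $d_i(s)=0$ and $g_i(s)\ge m_i\ge\epsilon$.

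\emph{$\Phi$ has a closed graph.} Let $s^t\to s$ in $T$. By assumption \ref{ties}, almost every agent has a unique cheapest community at $s$. By continuity of costs it is also her unique cheapest one at $s^t$ for all large $t$. Dominated convergence gives $F(\{x\mid I_{s^t}(x)\ne I_s(x)\})\to0$, so $g(s^t)\to g(s)$ and $\nu(I_{s^t},z^t)\to\nu(I_s,z)$. Next let $b^t\in B_i(s^t)$ and $b^t\to b$. Then $b\in\bar Z_i(m,v)$, since $\bar Z_i$ has a closed graph. Any $y\in\bar Z_i(m,v)$ is a limit of points $y^t\in\bar Z_i(m^t,v^t)$, and passing to the limit in
$$
u_i(m^t,v^t,b^t,z^t_{-i})\ge u_i(m^t,v^t,y^t,z^t_{-i})
$$
shows that $b\in B_i(s)$.

Kakutani's theorem gives a state $s\in\Phi(s)$. This means that $d(s)=m$, that $\nu(I_s,z)=v$, and that $z_i\in B_i(s)$ for all $i$. Every agent minimizes her cost at $s$ by the definition of $I_s$. So $(I_s,z)$ is an equilibrium, and each community has size at least $\epsilon$.
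\end{proofof}

\begin{remark}\upshape
Averages over residents are undefined in an empty community, so it is useful to know that theorem \ref{extended} still holds if $\nu$ is defined and continuous only for partitions whose sizes are all positive. Put $\lambda(s)=\min_i d_i(s)$, and replace the second component of $\Phi$ by
$$
v+\lambda(s)\bigl(\nu(I_s,z)-v\bigr),
$$
read as $v$ when $\lambda(s)=0$. This point lies in $V$ by convexity. It is continuous in $s$ where $\lambda>0$ by the argument above, and where $\lambda=0$ because $\lambda$ is continuous and $V$ is bounded. At a fixed point $d(s)=m$, so $\lambda(s)\ge\epsilon$ and again $\nu(I_s,z)=v$.
\end{remark}

\end{document}
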